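# Identifying minority modes of switched linear systems: polynomial-time recovery and low-degree limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse optimization identifies a switched system one submodel at a time, by seeking a parameter vector that fits a fraction α of the data. We ask how many data make this search tractable when α is any fixed number in (0,1) and nothing is known about the switching or the remaining outputs. We consider Gaussian inputs, n input lags and a fixed autoregressive order, and define an integer $k_\alpha$ with $k_\alpha/2=\pi/(2\alpha^2)+O(1/\alpha)$. A polynomial-time algorithm returns, with high probability, a list of bounded size containing every such noise-free submodel. It needs $n^{k_\alpha/2}\log^2 n$ independent regressors, or a single trajectory n times as long, and it is stable under bounded noise. Persistence of excitation is assumed when the autoregressive order is positive. Conversely, if $k_\alpha>2$ and α lies outside a countable set, low-degree polynomial tests cannot even detect the submodel from $n^{k_\alpha/2-\epsilon}$ data, in either experiment.**

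***Index Terms*—Switched systems, system identification, sparsity, list decoding, low-degree polynomials.**

## I. Introduction

This paper studies the amount of data needed to extract one submodel of a hybrid system in polynomial time. The system is in switched ARX form,

$$y_i=\theta_{\lambda_i}^\top\varphi_i+\nu_i,\qquad \varphi_i=(\psi_i,x_i),\qquad i=1,\dots,N, \tag{1}$$

with hidden mode $\lambda_i$, noise $\nu_i$, past outputs $\psi_i=(y_{i-1},\dots,y_{i-n_a})$ and past inputs $x_i=(u_{i-1},\dots,u_{i-n})$. The order $n_a$ is fixed and $n$ grows. We consider two experiments:

- **(R)** *Independent regressors:* the $x_i$ are independent $\mathcal N(0,I_n)$ vectors, as when each datum comes from a separate run.
- **(T)** *Single trajectory:* the $u_i$ are independent $\mathcal N(0,1)$ variables.

The task is to find every vector that fits at least $\alpha N$ of the data. The times at which it fits, and the outputs at all other times, may depend arbitrarily on the whole input.

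*Related work.* Bako [2] formulated this task as the search for a sparse error vector and relaxed it to ℓ₁ minimization. Le, Lauer and Bloch [1] introduced selective ℓ₁ minimization, which repeatedly gives zero weight to the largest error. They run it until a fraction $1/s$ of the data remains, where $s$ is the number of modes. Their recovery theorem, however, does not cover a mode that holds a minority of the data. For Gaussian regressors and $N\gg n$, the worst-case threshold of ℓ₁ minimization is $\alpha\approx0.761$ [3], [4]; see [5] for trajectories. The algebraic method [6] needs no majority, but requires all the data to obey a few linear models.

List-decodable regression [7], [8] handles any fixed α with $n^{\mathrm{poly}(1/\alpha)}$ data, provided the fitted points form an independent sample. State-dependent switching violates this condition. Ivkov and Kothari [9] allow the fitted points to be selected adversarially from independent data, again with $n^{\mathrm{poly}(1/\alpha)}$ samples. These works also tolerate corrupted regressors. A statistical query lower bound with exponent of order $\alpha^{-1/2}$ is proved in [10]. Computational barriers for other models of corrupted outputs appear in [11], [12]. Finally, Damian et al. [13] determine the exponent for a *fixed* single-index model observed through independent samples. To our knowledge, the exponent of the present task has not been determined for minority modes.

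*Contribution.* Sect. II-A defines thresholds $\alpha_1\ge\alpha_2\ge\cdots$, the first of which is the ℓ₁ threshold, and shows that $\alpha_k=\sqrt{\pi/k}+O(1/k)$. Sect. II-B combines selective ℓ₁ minimization with a search guided by moments of order at most $k$. Sect. III draws two conclusions for $k\ge2$.

(i) If $\alpha>\alpha_k$, a bounded number of convex programs recovers all the noise-free modes from $n^{k/2}\log^2n$ data under (R), or $n$ times as many under (T). An excitation condition is required if $n_a>0$.

(ii) If $\alpha<\alpha_k$, low-degree tests fail with $n^{(k+1)/2-\epsilon}$ data, under both (R) and (T).

Away from the thresholds, the exponents thus match under (R) and differ by one under (T). Statement (ii) is unconditional, but it concerns low-degree tests and not all polynomial-time algorithms.

We borrow moment matching from [13], [14]. The tensor norm below, and its use through Rademacher averages, adapt ideas of [15], [16].

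## II. Sparse recovery

Let $e_i(\theta)=y_i-\theta^\top\varphi_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The analysis treats the $y_i$ and $\psi_i$ as arbitrary.

**Definition 1.** *A vector θ is an $(\alpha,\nu)$-mode if $|e_i(\theta)|\le\nu$ on a set $I$ with $|I|\ge\alpha N$. It is $c_0$-excited, with $0<c_0\le1$, if for such a set $I$ and all $w$,*

$$\sum_{i\in I}|w^\top\varphi_i|\ge c_0N\|w\|,\qquad \sum_{i=1}^N(w^\top\varphi_i)^2\le c_0^{-2}N\|w\|^2. \tag{2}$$

Constants may depend on $\alpha,k,n_a,c_0$, but not on $n,N,\nu$ or the data. "Bounded" means at most such a constant.

### A. A sequence of thresholds

Let $Z\sim\mathcal N(0,1)$, and let γ denote both its law and its density. Let $h_j$ be the orthonormal Hermite polynomials. For a finite nonempty set $K\subset\operatorname{span}(h_1,\dots,h_k)$, put

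$$g_K(z)=\max\Big\{\max_{P\in K}P(z),\ 1+\min_{P\in K}P(z)\Big\}.$$

**Definition 2.** *The thresholds and the critical order are*

$$\alpha_k=\inf_K\mathbb E\,g_K(Z),\qquad k_\alpha=\min\{k\ge2:\alpha_k<\alpha\}.$$

For instance, $\alpha_1=\min_{c\ge0}\mathbb E\max\{c|Z|,1-c|Z|\}=\Pr(|Z|\le\sqrt{2\log2})\approx0.761$.

Let $P_y$ be an element of $K$ minimizing $P(y)$. Then

$$g_K(z)-P_y(z)\ge\mathbf 1[y=z]\quad\text{for all }y,z. \tag{3}$$

Hence an output that equals $Z$ with probability above $\alpha_k$ must reveal something about the first $k$ moments of $Z$. The converse is proved in Appendix B.

**Proposition 1.** *If $\alpha<\alpha_k$, there is a random variable $Y$, jointly distributed with $Z$, such that*

$$\Pr(Y=Z)>\alpha,\qquad \mathbb E[h_j(Z)\mid Y]=0\quad(1\le j\le k). \tag{4}$$

*Moreover, $Y$ has no atom except possibly at 0. For some constant $R$, either $Y=0$ or both $|Y|$ and $|Z|$ lie in $[1/R,R]$.*

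The next theorem locates the thresholds (proof in Appendix C).

**Theorem 1.** *For $k\ge2$,*

$$\sqrt{\pi/k}-O(1/k)\le\alpha_k\le\sqrt{\pi/(k-1)},$$

*with an absolute implied constant. Consequently,*

$$\frac{\pi}{2\alpha^2}-O(1/\alpha)\le\frac{k_\alpha}2\le\frac{\pi}{2\alpha^2}+1.$$

### B. Selective ℓ₁ minimization with moment refinements

Fix $k\ge2$ and $\alpha>\alpha_k$. Choose $K$ with $\varepsilon:=(\alpha-\mathbb Eg_K(Z))/4>0$. Write

$$P_y=A\sum_{j=1}^kf_j(y)h_j,\qquad A\ge1,\quad |f_j|\le1,$$

and set $\delta=\varepsilon/(8kA)$. By (3) and uniform continuity, there is $\eta\in(0,1)$ such that

$$g_K(z)-P_y(z)\ge1-\varepsilon\quad\text{if }z^2\le2/\varepsilon\text{ and }|y-z|\le\eta. \tag{5}$$

*1) Regularity of the inputs:* Let $H_j(x)$ be the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^\top x)$ for all unit vectors $v$. For standard Gaussian $x$, it satisfies $\mathbb E\langle B,H_j(x)\rangle^2\le\|B\|^2$.

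View a tensor $T$ of order $j$ as $q$ matrices $T_1,\dots,T_q$ of size $d\times d$. Here $d=n^{\lfloor j/2\rfloor}$, with $q=1$ for even $j$ and $q=n$ for odd $j$. Define $\|T\|_\star^2$ as the minimum of $\tau+\|Q\|_{\rm op}$ over $\tau\ge0$ and $Q\in\mathbb R^{d^2\times d^2}$ such that

$$\sum_{s=1}^q\langle T_s,W\rangle^2\le\tau\|W\|^2+\langle Q,W\otimes W\rangle\quad\text{for all }W\in\mathbb R^{d\times d}. \tag{6}$$

By a Schur complement, (6) is a linear matrix inequality in $(T,\tau,Q)$. Thus $\|\cdot\|_\star$ is a norm whose balls are described by semidefinite constraints. Taking $W=v^{\otimes\lfloor j/2\rfloor}(v^{\otimes\lfloor j/2\rfloor})^\top$ and applying the Cauchy–Schwarz inequality gives

$$|\langle T,v^{\otimes j}\rangle|\le\|T\|_\star\quad\text{for }\|v\|=1. \tag{7}$$

**Definition 3.** *The inputs are regular if the following two properties hold.*

*(a) For every unit vector $v$, the numbers $z_i=v^\top x_i$ satisfy*

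$$\frac1N\sum_i g_K(z_i)\le\mathbb Eg_K(Z)+\delta,\qquad \frac1N\sum_i z_i^2\le2,\qquad \frac1N\sum_i\Big(1-\frac{|z_i|}\alpha\Big)_+\le\frac\alpha2.$$

*(b) For every $j\le k$ and $f\in[-1,1]^N$, the tensor $N^{-1}\sum_if_iH_j(x_i)$ equals $T'+T''$ for some $T',T''$ with $\|T'\|\le1$ and $\|T''\|_\star\le\delta$.*

Property (b) holds for all weights at once, which is what permits arbitrary switching. The next result is proved in Appendix A.

**Proposition 2.** *The inputs are regular with probability $1-o(1)$ as $n\to\infty$, provided that*

$$N\ge n^{k/2}\log^2n\ \text{ under (R)},\qquad N\ge n^{k/2+1}\log^2n\ \text{ under (T)}. \tag{8}$$

*2) Refinement of an estimate:* Put

$$\zeta=\min\{\delta^2/16,\ \eta c_0\sqrt\varepsilon/8\},\qquad C_1=\max\{4/c_0,\ 8/\eta\}.$$

Let $\mathcal G$ be a finite $\zeta/2$-net of the unit ball of $\mathbb R^{n_a}\times\mathbb R$.

For an estimate ϑ, let $\Sigma(\vartheta)$ be the set of numbers $2^lt$ obtained as follows. The integer $l$ satisfies $c_0^3/4\le2^l\le8/c_0$, and $t$ is an order statistic of the $|e_i(\vartheta)|$ whose rank is a multiple of $\lceil c_0^4N/8\rceil$. This set has bounded size.

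**Lemma 1.** *If θ is a $c_0$-excited $(\alpha,\nu)$-mode and $\sigma=\|\theta-\vartheta\|>C_1\nu$, then $\Sigma(\vartheta)$ meets $[\sigma,2\sigma]$.*

*Proof:* Let $w=\theta-\vartheta$. By (2) and the Cauchy–Schwarz inequality, at least $c_0^4N/4$ indices of $I$ have $|w^\top\varphi_i|\ge c_0\sigma/2$. At most $c_0^4N/9$ indices have $|w^\top\varphi_i|>3\sigma/c_0^3$. Since $\nu\le c_0\sigma/4$, at least $c_0^4N/8$ of the $|e_i(\vartheta)|$ lie in $[c_0\sigma/4,\,4\sigma/c_0^3]$. The values in this interval have consecutive ranks, so one of them is an admissible $t$. ■

> **Algorithm 1** Refinement of ϑ
>
> Output ϑ. Then, for each $\hat\sigma\in\Sigma(\vartheta)$ and each $(\hat w,\hat s)\in\hat\sigma\mathcal G$:
>
> 1. Output $\vartheta+(\hat w,0)$. If $\hat s\le0$, skip the next steps.
> 2. Set $r_i=(e_i(\vartheta)-\hat w^\top\psi_i)/\hat s$.
> 3. For $j=1,\dots,k$, form $T^{(j)}=N^{-1}\sum_if_j(r_i)H_j(x_i)$. Find, if possible, $\tilde T^{(j)}$ with $\|\tilde T^{(j)}\|\le2$ and $\|T^{(j)}-\tilde T^{(j)}\|_\star\le2\delta$.
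> 4. Compute a singular value decomposition of each $\tilde T^{(j)}$, viewed as an $n\times n^{j-1}$ matrix. For each left singular vector $a$ with singular value at least δ, output $\vartheta+(\hat w,\pm\delta\hat sa/2)$.

Each tensor supplies at most $4/\delta^2$ singular vectors, so the number of outputs is bounded.

**Lemma 2.** *Let the inputs be regular, and let θ and σ be as in Lemma 1. Then some output of Algorithm 1 is within $(1-\delta^2/16)\sigma$ of θ.*

*Proof:* Write $\theta-\vartheta=(w_a,w_b)$. By Lemma 1, one of the pairs $(\hat w,\hat s)$ is within $\zeta\sigma$ of $(w_a,\|w_b\|)$. If $\|w_b\|\le\sigma/2$, the output of step 1 suffices.

Otherwise $\hat s\ge\sigma/4$. Let $v=w_b/\|w_b\|$ and $z_i=v^\top x_i$. Then

$$\hat s(r_i-z_i)=e_i(\theta)+w'^\top\varphi_i,\qquad w'=(w_a-\hat w,\ w_b-\hat sv),\qquad\|w'\|\le\zeta\sigma.$$

On $I$, the first term is at most $\eta\sigma/8$ in absolute value. By (2), so is the second, except at $\varepsilon N$ indices or fewer. At most $\varepsilon N$ indices have $z_i^2>2/\varepsilon$. Hence (3) and (5) give

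$$\frac1N\sum_i\big(g_K(z_i)-P_{r_i}(z_i)\big)\ge(\alpha-2\varepsilon)(1-\varepsilon)\ge\alpha-3\varepsilon.$$

The average of $g_K(z_i)$ is at most $\alpha-4\varepsilon+\delta$. Therefore $-A\sum_j\langle T^{(j)},v^{\otimes j}\rangle\ge\varepsilon/2$, and some $j$ has $|\langle T^{(j)},v^{\otimes j}\rangle|\ge4\delta$.

The tensor $\tilde T^{(j)}$ exists by regularity, and (7) gives $|\langle\tilde T^{(j)},v^{\otimes j}\rangle|\ge2\delta$. Its singular values $s_l$ and left singular vectors $a_l$ thus satisfy

$$\sum_ls_l^2(a_l^\top v)^2\ge4\delta^2,\qquad\sum_ls_l^2\le4.$$

The terms with $s_l<\delta$ contribute at most $\delta^2$ to the first sum. So some retained vector $a$, with the right sign, has $a^\top v\ge\delta/2$. Then $\|v-\delta a/2\|\le1-\delta^2/8$, and the corresponding output is within $(1-\delta^2/8+\zeta)\sigma$ of θ. ■

*3) Convergence in a bounded number of steps:* Refinement alone does not guarantee an exact solution, and each repetition multiplies the number of candidates. Zero weights on the large errors, as in [1], remove both difficulties. Put $b=c_0^4/25$ and $L=5/c_0^3$, and choose an integer ℓ with $(1-\delta^2/16)^\ell\le c_0/(40L)$.

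> **Algorithm 2** Recovery of all modes
>
> Initialize $\mathcal L=\{0\}$. Repeat $\lceil1/b\rceil$ times:
>
> 1. For each ϑ currently in $\mathcal L$ and each $\hat\sigma\in\Sigma(\vartheta)$, let $S=\{i:|e_i(\vartheta)|\le2L\hat\sigma\}$. Add to $\mathcal L$ one minimizer of $\sum_{i\in S}|e_i(\cdot)|$.
> 2. Repeat ℓ times: apply Algorithm 1 to every element of $\mathcal L$ and add the outputs to $\mathcal L$.
>
> Return $\mathcal L$.

**Proposition 3.** *If the inputs are regular, every $c_0$-excited $(\alpha,\nu)$-mode is within $C_1\nu$ of an element of the returned list.*

*Proof:* Fix such a mode θ, and let $m(t)$ be the number of indices with $|e_i(\theta)|\le t$. Suppose a round starts with a candidate ϑ at distance $\sigma>C_1\nu$ from θ. We show that it produces a candidate at a distance $\sigma'$ with

$$\sigma'\le C_1\nu\qquad\text{or}\qquad m(5L\sigma')<m(5L\sigma)-bN. \tag{9}$$

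The second alternative cannot occur $\lceil1/b\rceil$ times in succession, and candidates are never discarded. So (9) proves the proposition.

Take $\hat\sigma\in[\sigma,2\sigma]$ from Lemma 1. By (2), at most $bN$ indices have $|(\theta-\vartheta)^\top\varphi_i|>L\sigma$. Apart from these, every index of $I$ lies in $S$, and every index of $S$ has $|e_i(\theta)|\le5L\sigma$.

Let $t_0$ be the smallest $t\ge\nu$ with $m(t)\ge m(5L\sigma)-bN$. Split $S$ into $S_0=\{i\in S:|e_i(\theta)|\le t_0\}$ and $S_1=S\setminus S_0$. Then $|I\setminus S_0|\le bN$ and $|S_1|\le2bN$. If $\theta+w$ is the ℓ₁ minimizer, comparing its cost with that of θ gives

$$2Nt_0\ge\sum_{i\in S_0}|w^\top\varphi_i|-\sum_{i\in S_1}|w^\top\varphi_i|\ge\Big(c_0-\frac{(1+\sqrt2)\sqrt b}{c_0}\Big)N\|w\|\ge\frac{c_0}2N\|w\|.$$

The middle step uses (2) and the Cauchy–Schwarz inequality.

Thus $\|w\|\le4t_0/c_0$. By Lemma 2, step 2 yields $\sigma'\le\max\{C_1\nu,\ t_0/(10L)\}$. If $\sigma'>C_1\nu$, then $\nu\le5L\sigma'<t_0$, and the minimality of $t_0$ gives (9). ■

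## III. Hybrid system identification

### A. A sufficient number of data

**Theorem 2.** *Fix $k\ge2$, $\alpha>\alpha_k$, $n_a$ and $c_0$, and let $N$ satisfy (8). With probability $1-o(1)$ over the inputs, the following holds for all outputs and all $\nu\ge0$ simultaneously. Algorithm 2 returns a list of bounded size, and every $c_0$-excited $(\alpha,\nu)$-mode is within $C_1\nu$ of the list. In particular, it belongs to the list if $\nu=0$.*

*If $n_a=0$, then on the same event every $(\alpha,\nu)$-mode is $c_0$-excited with $c_0=\alpha^2/2$.*

*The algorithm does not use ν. It solves a bounded number of linear programs, semidefinite programs and singular value problems, all of size polynomial in $N$ and $n$.*

*Proof:* The depth and the branching of Algorithm 2 are bounded, so the first and last claims follow from Propositions 2 and 3. Now let $n_a=0$. Summing $|z|\ge\alpha-\alpha(1-|z|/\alpha)_+$ over $I$ and using Definition 3(a) gives $\sum_{i\in I}|z_i|\ge\alpha^2N/2$. The second inequality of (2) follows from $\sum_iz_i^2\le2N$. ■

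No dwell time, separation between modes or bound on their number is assumed.

### B. A necessary number of data for low-degree tests

Consider products of a polynomial of degree at most $D$ in the inputs with bounded measurable functions of at most $D$ individual outputs. A *statistic of degree $D$* is a finite sum of such products. The failure of these statistics is a standard form of evidence for computational hardness [17].

Let $n_a=0$ and take $(Z,Y)$ from Proposition 1. We compare two laws for the data, both with inputs drawn according to (R), or both according to (T).

- Under $\mathbb P$, a unit vector θ is drawn from a prior. Each $y_i$ is then drawn independently from the law of $Y$ given $Z=\theta^\top x_i$.
- Under $\mathbb Q$, the $y_i$ are independent copies of $Y$, independent of the inputs.

**Theorem 3.** *Fix $k\ge2$, $\alpha<\alpha_k$ and $\epsilon\in(0,1/2]$. Let $n/\alpha<N\le n^{(k+1)/2-\epsilon}$ and $D=\lfloor n^c\rfloor$, where $c=\epsilon/(3k+3)$. Under either (R) or (T), there is a prior with the following properties.*

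*(i) Under $\mathbb P$, with probability $1-o(1)$, θ fits at least $\alpha N$ nonzero outputs exactly. Under $\mathbb Q$, almost surely no vector does.*

*(ii) Uniformly over the statistics $F$ of degree $D$,*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

The proof is in Appendix D. By (i), any algorithm that lists the $(\alpha,0)$-modes distinguishes the two laws. By (ii), no statistic of degree $D$ separates their means on the scale of its standard deviation.

The hard data have the form (1). Indeed, fix $\nu>0$ and round $Y/Z\in[-R^2,R^2]$ to a finite grid of mesh at most $\nu/R$ that contains 0 and 1. This gives a causal switching rule among finitely many multiples of θ, whose number does not depend on $n$. The noise is at most ν, and it vanishes whenever $Y=Z$.

Applying Theorem 2 with $k=k_\alpha$ and Theorem 3 with $k=k_\alpha-1$ gives the following.

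**Corollary 1.** *Let $n_a=0$, $k_\alpha>2$ and $\alpha\notin\{\alpha_k:k\ge2\}$. Under (R), $n^{k_\alpha/2}\log^2n$ data suffice for polynomial-time recovery, whereas low-degree tests fail with $n^{k_\alpha/2-\epsilon}$ data. Under (T), the same holds with the sufficient number multiplied by $n$. Both sufficient exponents, like the necessary one, equal $\pi/(2\alpha^2)+O(1/\alpha)$.*

If $k_\alpha=2$, the exponent under (R) is 1. It cannot be lowered, because fewer than $n$ data do not determine θ.

## IV. Conclusions

A mode that is active a fixed fraction α of the time can be recovered in polynomial time from Gaussian inputs under arbitrary switching, subject to (2) when $n_a>0$. The sufficient number of data has exponent asymptotic to $\pi/(2\alpha^2)$, and low-degree tests require the same asymptotic exponent. The constants in the algorithm are large, and no practical efficiency is claimed. The gap of one in the exponent under (T), the behavior at $\alpha=\alpha_k$ and the case of growing $n_a$ remain open.

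## Appendix

### A. Useful lemmas and proof of Proposition 2

We use three published inequalities, where $C$ is absolute and the matrices are $r\times r$. For independent positive semidefinite matrices $X_i$, [18] gives

$$\mathbb E\Big\|\sum_i X_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EX_i\Big\|_{\rm op}+C\log(2r)\,\mathbb E\max_i\|X_i\|_{\rm op}. \tag{10}$$

For fixed matrices $M_i$ and independent standard Gaussian or Rademacher variables $\xi_i$, [19] gives

$$\Big(\mathbb E\Big\|\sum_i\xi_iM_i\Big\|_{\rm op}^4\Big)^{1/2}\le C\log(2r)\,V,\qquad V=\max\Big\{\Big\|\sum_i M_iM_i^\top\Big\|_{\rm op},\Big\|\sum_i M_i^\top M_i\Big\|_{\rm op}\Big\}. \tag{11}$$

For a 1-Lipschitz function $F:\mathbb R^k\to\mathbb R$, a set of arrays $(t_{ij})$ and independent Rademacher variables, [20] gives

$$\mathbb E\sup_t\sum_i\xi_iF(t_{i1},\dots,t_{ik})\le\sqrt2\,\mathbb E\sup_t\sum_{i,j}\xi_{ij}t_{ij}. \tag{12}$$

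**Lemma 3.** *Under (R), let $\rho_j=\mathbb E\|N^{-1}\sum_i\xi_iH_j(x_i)\|_\star$, with Rademacher $\xi_i$. If $N\ge\lfloor n^{k/2}\log^2n\rfloor$, then $\rho_j=O((\log n)^{-1/4})$ for all $j\le k$.*

*Proof:* An average of $N$ terms is the mean of its leave-one-out averages, so $\rho_j$ is nonincreasing in $N$. We may thus take $N=\lfloor n^{k/2}\log^2n\rfloor$. For $j=1$ the norm is Euclidean and $\rho_1^2\le n/N$. Let $j\ge2$.

Write $x=(x^1+\dots+x^j)/\sqrt j$ with independent standard Gaussian vectors $x^l$. Then

$$\mathbb E[x^1\otimes\dots\otimes x^j\mid x]=j^{-j/2}\sqrt{j!}\,H_j(x).$$

Indeed, both sides are symmetric, and their contractions with $v^{\otimes j}$ are functions of $v^\top x$ with the same Hermite coefficients. By Jensen's inequality, $N\rho_j\le C\,\mathbb E\|G\|_\star$, where $G$ has slices

$$G_s=\sum_ic_{is}M_i,\qquad M_i=a_ib_i^\top.$$

Here $a_i$ and $b_i$ are tensor products of $\lfloor j/2\rfloor$ standard Gaussian vectors, the $c_{is}$ are standard Gaussian, and all are independent. For even $j$, the factor $c_{i1}$ is introduced by one more use of Jensen's inequality.

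Condition (6) holds for $G$ with

$$\tau=q\Big\|\sum_i(a_i\otimes b_i)(a_i\otimes b_i)^\top\Big\|_{\rm op},\qquad Q=\sum_{s=1}^q\Big(G_s\otimes G_s-\sum_iM_i\otimes M_i\Big).$$

Since $N$ is polynomial in $n$, $\mathbb E\max_i\|a_i\|^2\|b_i\|^2\le Cd^2$. Hence (10) gives

$$\mathbb E\tau\le Cq(N+d^2\log n),\qquad \mathbb EV\le C(Nd+d^2\log n).$$

Given the $M_i$, the terms of $Q$ are independent and centered. Symmetrize them, then apply (11) first to the signs and next to $G_1$. This yields

$$\mathbb E_c\|Q\|_{\rm op}\le C\sqrt{q\log n}\,\big(\mathbb E_c\|G_1\|_{\rm op}^4\big)^{1/2}\le C\sqrt q\,(\log n)^{3/2}\,V.$$

As $q\le\sqrt q\,d=n^{j/2}$, we obtain

$$\rho_j^2\le C\Big(\frac{n^{j/2}(\log n)^{3/2}}N+\frac{n^j(\log n)^{5/2}}{N^2}\Big)=O\big((\log n)^{-1/2}\big).\qquad ■$$

*Proof of Proposition 2:* Assume (R). Each of the three functions $g$ in Definition 3(a) is a Lipschitz function of $(h_1,\dots,h_k)$. Symmetrization, (12) and (7) give

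$$\mathbb E\sup_{\|v\|=1}\Big[\frac1N\sum_ig(v^\top x_i)-\mathbb Eg(Z)\Big]\le C\sum_j\rho_j.$$

The supremum is at least its value at a fixed $v$, whose mean absolute value is $O(N^{-1/2})$. So the positive part of the supremum has mean $o(1)$. Since $\mathbb EZ^2=1$ and $\mathbb E(1-|Z|/\alpha)_+<0.4\alpha$, Markov's inequality gives (a).

Let $\|\cdot\|_\star^*$ be the dual norm. The same argument gives

$$\mathbb E\sup_{\|B\|_\star^*\le1}\Big[\frac1N\sum_i|\langle B,H_j(x_i)\rangle|-\|B\|\Big]\le C\rho_j,$$

and this supremum is nonnegative. With probability $1-o(1)$, every tensor $T$ in (b) therefore satisfies $\langle T,B\rangle\le\|B\|+\delta\|B\|_\star^*$ for all $B$. The right-hand side is the support function of the sum of the Euclidean unit ball and the $\star$-ball of radius δ. This proves (b).

Under (T), split the indices into their $n$ residue classes modulo $n$. Each class contains at least $\lfloor n^{k/2}\log^2n\rfloor$ independent regressors. Each supremum above is at most a convex combination of the corresponding suprema over the classes. The same bounds in expectation follow. ■

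### B. Proof of Proposition 1

Let $h=(h_1,\dots,h_k)$ and $\Omega=\{z:1/R\le|z|\le R\}$. We first match the moments approximately and then correct the error.

*Step (i): correcting densities.* The convex set $\{\int_\Omega ch\,d\gamma:0\le c\le1\}$ has support function $\lambda\mapsto\int_\Omega(\lambda^\top h)_+d\gamma$. A nonzero polynomial with mean zero takes positive values. By compactness, this function is bounded below by a positive constant on the unit sphere for all large $R$. The set therefore contains a fixed ball around 0.

Hence, for every $\beta\in\mathbb R^k$, there is a function $c_\beta$ supported in Ω with

$$0\le c_\beta\le C\|\beta\|,\qquad\int c_\beta h\,d\gamma=\beta,$$

where $C$ depends only on $k$. Taking nonnegative combinations of the functions for the signed coordinate vectors makes $c_\beta$ measurable in β.

*Step (ii): approximate matching.* Fix a small $t>0$. Take $R$ so large that $\int_{\Omega^c}(1+\|h\|/t)\,d\gamma\le t$. Partition Ω into finitely many cells $\Omega_l$ on which $h$ varies by at most $t$.

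Consider nonnegative functions $p$ and $o_l$ on Ω with $p+\sum_lo_l\le1$, and put

$$\beta_l=\int_{\Omega_l}ph\,d\gamma+\int o_lh\,d\gamma.$$

Let $l(z)$ be the index of the cell containing $z$. The minimax theorem gives

$$\sup_{p,o}\Big[\int p\,d\gamma-\frac1t\sum_l\|\beta_l\|\Big]=\min_{\|\lambda_l\|\le1/t}\int_\Omega\max\Big\{0,\ \max_l\lambda_l^\top h(z),\ 1+\lambda_{l(z)}^\top h(z)\Big\}\,d\gamma(z).$$

The integrand is at least $g_K$ for $K=\{\lambda_l^\top h\}_l$, and $g_K\le1+\|h\|/t$ everywhere. So the value is at least $\alpha_k-t$. We can therefore choose $p$ and $o_l$ with $\int p\,d\gamma\ge\alpha_k-2t>0$ and $\sum_l\|\beta_l\|\le t$.

*Step (iii): exact matching.* Let $m_l=\int_{\Omega_l}p\,d\gamma$, and ignore the cells with $m_l=0$. For $y\in\Omega_l$, define

$$\Delta(y)=h(y)+\frac1{m_l}\int o_lh\,d\gamma,\qquad \mu_y=\mathrm{Dirac}_y+\Big(\frac{o_l}{m_l}+c_{-\Delta(y)}\Big)\gamma.$$

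Then $\int h\,d\mu_y=0$. Also $\|\Delta(y)\|\le t+\|\beta_l\|/m_l$, so $\int\|\Delta\|\,p\,d\gamma\le2t$.

It follows that the measure $p(y)\gamma(dy)\mu_y(dz)/(1+2Ct)$ has $z$-marginal at most γ. Complete it to a law of $(Y,Z)$ by giving the label $Y=0$ to the rest of γ. That rest also integrates $h$ to zero, because γ does. Finally,

$$\Pr(Y=Z)\ge\frac{\alpha_k-2t}{1+2Ct}>\alpha$$

for small $t$. The other claims hold by construction. ■

### C. Proof of Theorem 1

*Step (i): upper bound.* We use the classical Christoffel bound on an atom. Let $m=\lfloor k/2\rfloor$ and $\Lambda(y)=\sum_{j=0}^mh_j(y)^2$. Take any $\alpha<\alpha_k$ and a pair satisfying (4). Given $Y=y$, the variable $Z$ has Gaussian moments up to order $k$. Integrating $(\sum_{j\le m}h_j(y)h_j(z))^2$ gives

$$\Pr(Z=y\mid Y=y)\le1/\Lambda(y).$$

The Hermite recurrences give $(h_j^2+h_{j-1}^2)'(y)=2y\,h_{j-1}(y)^2$. Grouping the terms of Λ in pairs from the top shows that Λ is smallest at 0. With $r=\lfloor k/4\rfloor$, Wallis' inequality gives

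$$\Lambda(0)=\sum_{l=0}^r\binom{2l}l4^{-l}=(2r+1)\binom{2r}r4^{-r}\ge\sqrt{\frac{4r+2}\pi}\ge\sqrt{\frac{k-1}\pi}.$$

Hence $\alpha_k\le1/\Lambda(0)\le\sqrt{\pi/(k-1)}$.

*Step (ii): lower bound.* We decompose γ into discrete Gaussians, which were used for moment matching in [21].

Fix $K$ and let $J=\mathbb Eg_K(Z)$. Subtracting one element of $K$ from all its elements leaves $J$ unchanged, so assume $0\in K$. Then $g_K\ge P_+$ and $\mathbb E|P(Z)|\le2J$ for every $P\in K$. Put

$$\omega=\sqrt{2k+1}+2,\qquad a=2\pi/\omega,\qquad \gamma_y=a\sum_{l\in\mathbb Z}\gamma(y+la)\,\mathrm{Dirac}_{y+la}.$$

The average of $\gamma_y$ over $y\in[-a/2,a/2]$ is γ. By (3),

$$\int g_K\,d\gamma_y\ge a\gamma(y)+\int P_y\,d\gamma_y. \tag{13}$$

For $P\in K$, let $F=P\gamma$ and $\hat F(\xi)=\int F(z)e^{-\mathrm i\xi z}dz$. Since $\hat F(0)=0$, Poisson summation gives $|\int P\,d\gamma_y|\le\sum_{l\ne0}|\hat F(l\omega)|$.

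The function $F$ lies in the span of the orthonormal Hermite functions $\phi_0,\dots,\phi_k$ of $L^2(\mathbb R)$. These are eigenfunctions of the Fourier transform and satisfy $|\phi_j|\le1$. Therefore

$$|\hat F(\xi)|\le\sqrt{2\pi}\;\mathbb E|P(Z)|\sum_{j\le k}|\phi_j(\xi)|.$$

For $|\xi|\ge\omega-1$, we have $\phi_j''=(\xi^2-2j-1)\phi_j$ with $\xi^2-2j-1\ge\sqrt k$. The maximum principle gives $|\phi_j(\xi)|\le\exp(-k^{1/4}(|\xi|-\omega+1))$ there. Hence $|\phi_j(l\omega)|\le e^{-k^{1/4}|l|}$ for $l\neq0$, and

$$\Big|\int P\,d\gamma_y\Big|\le Cke^{-k^{1/4}}J.$$

Averaging (13) over $y$ yields

$$\big(1+Cke^{-k^{1/4}}\big)J\ge\Pr(|Z|\le a/2)=\sqrt{\pi/k}+O(1/k).$$

This holds for every $K$, which proves the lower bound. The bounds on $k_\alpha$ follow by inversion. ■

### D. Proof of Theorem 3

*Step (i): the prior.* Let $\rho=n^{c-1/2}$. Define $r_m(\theta,\theta')=\sum_l\theta_l\theta'_{l+m}$, where the vectors are extended by zeros. Draw θ uniformly from $\{\pm n^{-1/2}\}^n$, conditioned on $|r_m(\theta,\theta)|\le\rho$ for all $m\ne0$.

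Before conditioning, each of these sums consists of at most $n$ independent symmetric terms $\pm1/n$. The same is true of $r_m(\theta,\theta')$ for independent vectors and any $m$. By Hoeffding's inequality, the conditioning event has probability $1-o(1)$. Call a pair *good* if $|r_m(\theta,\theta')|\le\rho$ for all $m$. Two independent draws from the prior fail to be good with probability at most $16n\,e^{-n^{2c}/2}$ for large $n$.

Given θ, distinct variables $\theta^\top x_i$ have correlation at most ρ in absolute value, in both experiments. By Hermite expansion, the indicators of the events $y_i=\theta^\top x_i$ have covariances at most ρ. Chebyshev's inequality and (4) give the first half of claim (i).

Under $\mathbb Q$, any $n+1$ regressors satisfy a nontrivial linear relation. Independent nonzero outputs almost surely violate it, since $Y$ has no nonzero atom. As $\alpha N>n$, this gives the second half.

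*Step (ii): an orthonormal expansion.* A given statistic involves finitely many bounded functions of an output. Let $1,f_1,\dots,f_M$ be an orthonormal basis of their span together with the constants, under the law of $Y$. Expand the statistic in the $\mathbb Q$-orthonormal products of a Hermite polynomial in the inputs with $\prod_{i\in S}f_{l_i}(y_i)$, where $|S|\le D$.

By the Cauchy–Schwarz inequality, it suffices to show that the sum $\mathcal E$ of the squared $\mathbb P$-means of the nonconstant products is $o(1)$, uniformly in the basis. The terms with $S=\emptyset$ vanish.

Put $g_l(z)=\mathbb E[f_l(Y)\mid Z=z]$ and $\Gamma^\theta_{\boldsymbol l}=\prod_{i\in S}g_{l_i}(\theta^\top x_i)$. Let $\Pi_r$ be the projection onto the Hermite polynomials of degree exactly $r$ in the inputs. Then

$$\mathcal E=\sum_{1\le|S|\le D}\mathbb E_{\theta,\theta'}\sum_{r=0}^DA_r,\qquad A_r=\sum_{\boldsymbol l}\langle\Gamma_{\boldsymbol l}^\theta,\Pi_r\Gamma_{\boldsymbol l}^{\theta'}\rangle. \tag{14}$$

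Define $\kappa_{jj'}=\sum_l\langle g_l,h_j\rangle\langle g_l,h_{j'}\rangle$. Since $\langle g_l,h_j\rangle=\mathbb E[f_l(Y)h_j(Z)]$, Bessel's inequality gives $|\kappa_{jj'}|\le1$. By (4) and $\mathbb Ef_l(Y)=0$, we have $\kappa_{jj'}=0$ unless $j,j'\ge k+1$.

*Step (iii): bounding the coefficients.* Fix $S$ with $|S|=d$, and take $n$ so large that $2D\rho\le1/4$. Let the $x'_i$ be built from a copy of the inputs that has correlation $t\in[0,\rho]$ with the original.

The $2d$ standard Gaussian variables $\theta^\top x_i$ and $\theta'^\top x'_i$, for $i\in S$, have pairwise correlations at most ρ in absolute value. Their density relative to $\gamma^{\otimes2d}$ is therefore square integrable. Mehler's formula and Parseval's identity give

$$\sum_{r\ge0}A_rt^r=\sum_{\boldsymbol j,\boldsymbol j'}\Big(\prod_{i\in S}\kappa_{j_ij'_i}\Big)\,\mathbb E\prod_{i\in S}h_{j_i}(\theta^\top x_i)\,h_{j'_i}(\theta'^\top x'_i). \tag{15}$$

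We bound the last expectation as in [22]. Let $J=\sum_i(j_i+j_i')$. By the diagram formula, the expectation vanishes for odd $J$. For even $J$, it is a homogeneous polynomial of degree $J/2$ in the pairwise correlations, with nonnegative coefficients. The coefficients sum to $\mathbb E\prod_ih_{j_i}(Z)h_{j'_i}(Z)$. This is at most $(2d)^{J/2}$, by Hölder's inequality and the hypercontractive bound $\|h_j\|_{L^{2d}}\le(2d-1)^{j/2}$.

The correlations within each of the two groups do not depend on $t$. Those between the groups are $t$ times numbers bounded by 1, and bounded by ρ for a good pair. Comparing coefficients in (15) thus gives

$$\sum_{r\ge0}|A_r|t^r\le\Big(\sum_{j\ge k+1}(2d\rho)^{j/2}\Big)^{2d}\le B^d,\qquad B=4(2D\rho)^{k+1},$$

with $t=\rho$ for every pair and with $t=1$ for good pairs. So $\sum_{r\le D}|A_r|$ is at most $B^d$ for good pairs and at most $\rho^{-D}B^d$ otherwise. Substituting in (14),

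$$\mathcal E\le\Big(1+16n\,\rho^{-D}e^{-n^{2c}/2}\Big)\sum_{d\ge1}(NB)^d.$$

The first factor tends to 1, because $\rho^{-D}\le e^{n^c\log n}$. Finally, $NB=O(n^{-\epsilon+2c(k+1)})=O(n^{-\epsilon/3})$. Hence $\mathcal E=o(1)$. ■
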